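# Short Proofs of Optimality for Multidimensional Differentially Private Mechanisms in the Large-Composition Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give short, self-contained proofs of the optimality theorems of Alghamdi, Asoodeh, Calmon, Gomez, Kosut, and Sankar for vector differentially private (DP) mechanisms under many compositions. First, we prove that additive, continuous, spherically symmetric noise is optimal. The reduction to additive noise is one application of the chain rule: the error that a mechanism makes on a wide Gaussian input is itself an almost equally good noise distribution. Second, we prove that densities that are constant on spherical shells and have geometric tails approach the optimum among monotone mechanisms. Here we make the log-density Lipschitz and then round it down, so that every log-likelihood ratio in the argument is bounded.**

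## I. Introduction

Differential privacy (DP) [1] protects the individuals in a dataset by randomizing the answers to queries. In applications such as private model training [2], one mechanism is used thousands of times, and the accumulated privacy loss is governed by a worst-case Kullback-Leibler (KL) divergence. Mechanism design then amounts to minimizing this divergence under a cost constraint.

This problem was studied for scalar queries in [3] and for vector queries in [4]. The main structural result of [4] is that an additive, continuous, spherically symmetric mechanism is optimal [4, Thms. 2 and 3]. Its constructive counterpart is that a finitely parametrized family approaches the optimum among monotone mechanisms [4, Thm. 5]. We prove both, without using any result of [3] or [4]. The simplifications are the following.

- For additivity, [4] invokes the five-step proof of [3, App. A]. That proof builds averaged Markov kernels, shows that they are nearly shift-invariant in total variation, and obtains an additive mechanism only as a weak limit. We write down an exactly additive mechanism and bound its loss in one inequality. Compactness is then needed only to show that the infimum is attained.
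- For the finite-dimensional family, we match the geometric tail to the slope of an exponential smoothing kernel. Before normalization, the quantized density then lies below the smoothed one, which controls the cost. It also has bounded privacy loss, which controls the divergence at all shifts at once.

Several ingredients come from earlier work. Using a mechanism's error on a random input as noise is the idea of Bhaskara et al. [5], who reduced pure DP to oblivious mechanisms at the price of a constant factor in privacy; see [6], [7] for variants. Our observation is that, for the KL problem, this reduction has vanishing loss and can replace the limiting argument of [3]. The two joint laws that we compare also occur in van Trees-type inequalities [8]. Averaging over rotations appears in [4] and [9, Lemma 3.3]. The compactness and absolute-continuity arguments, and the plan of smoothing before quantizing, follow [3]. Our comparisons are with [3] and the proceedings version of [4]; we have not examined the extended version of the latter.

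Sec. II sets up the problem and derives it from DP. Sec. III proves the structural theorem. Sec. IV smooths monotone mechanisms, and Sec. V quantizes them.

### A. Notation and Standard Facts

We work on $\mathbb R^m$, with Euclidean norm $\|\cdot\|$, first basis vector $e_1$, and Lebesgue measure $\lambda$. Logarithms are natural, and $\inf\emptyset=\infty$. If $Z\sim P$, then $T_aP$ is the law of $Z+a$. A probability density function (PDF) is identified with its law. A law is *spherically symmetric* if every orthogonal map preserves it. The letter $U$ denotes a Haar-distributed orthogonal matrix, independent of all other variables.

We use three textbook properties of the KL-divergence $D$ [10].

- *Data processing:* applying the same Markov kernel to $P$ and $Q$ cannot increase $D(P\|Q)$.
- *Chain rule:* for laws $\mu,\mu'$ and Markov kernels $K,K'$,
$$D(\mu\otimes K\,\|\,\mu'\otimes K')=D(\mu\|\mu')+\int D(K_x\|K'_x)\,d\mu(x).$$
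Taking $\mu=\mu'$ and discarding the first coordinate gives joint convexity of $D$ for arbitrary mixtures.
- *Lower semicontinuity* [11]: if $P_n\to P$ and $Q_n\to Q$ weakly, then $D(P\|Q)\le\liminf_n D(P_n\|Q_n)$.

We also use two facts about weak convergence [12]. A tight sequence of laws has a weakly convergent subsequence (Prokhorov). If $c\ge0$ is lower semicontinuous, then $P\mapsto\mathbb E_P[c]$ is weakly lower semicontinuous (portmanteau).

## II. The Large-Composition Problem

A *mechanism* is a Markov kernel $K$ on $\mathbb R^m$, where $K_x$ is the law of the output $Y$ on input $x$. It is *additive* with noise law $P$ if $K_x=T_xP$ for all $x$. Fix a sensitivity $s>0$, and define

$$J(K):=\sup_{\|x-x'\|\le s}D(K_x\|K_{x'}),\qquad J(P):=\sup_{\|a\|\le s}D(P\|T_aP). \tag{1}$$

The two quantities agree for an additive mechanism. Given a measurable cost $c\ge0$ and a budget $C\ge0$, call $K$ *feasible* if $\int c(y-x)\,dK_x(y)\le C$ for every $x$. The optimal values of interest are

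$$\mathrm{KL}^\star:=\inf_{K\text{ feasible}}J(K),\qquad \mathrm{KL}^\star_{\rm add}:=\inf_{P:\ \mathbb E_P[c]\le C}J(P). \tag{2}$$

To connect (2) with DP, let

$$\delta_k(\varepsilon):=\sup\left\{\Big(\prod_{i=1}^kK_{x_i}\Big)(B)-e^\varepsilon\Big(\prod_{i=1}^kK_{x_i'}\Big)(B)\right\},$$

where the supremum runs over Borel sets $B$ and inputs with $\|x_i-x_i'\|\le s$. The privacy budget after $k$ compositions is $\varepsilon_k(\delta):=\inf\{\varepsilon\ge0:\delta_k(\varepsilon)\le\delta\}$. The next statement is [4, Thm. 1]. It is not needed later, and we include the usual Chebyshev argument for completeness.

**Proposition 1.** *Suppose there is $V\in(0,\infty)$ such that, whenever $\|x-x'\|\le s$, the privacy loss $\log(dK_x/dK_{x'})$ exists and has variance at most $V$ under $K_x$. Then $\varepsilon_k(\delta)/k\to J(K)$ for every $\delta\in(0,1)$.*

*Proof.* For fixed inputs, the supremum over $B$ equals $\mathbb E[(1-e^{\varepsilon-S})^+]$, where $S$ is the sum of the $k$ independent privacy losses. This is at most $\Pr(S>\varepsilon)$, so Chebyshev's inequality gives $\varepsilon_k(\delta)\le kJ(K)+\sqrt{kV/\delta}$.

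Conversely, if $0\le t<J(K)$, repeat one pair of inputs whose divergence exceeds $t$. Then $S-kt\to\infty$ in probability. Hence $\delta_k(kt)\to1$, and $\varepsilon_k(\delta)\ge kt$ for all large $k$. ∎

## III. Optimality of Additive Isotropic Noise

The hypotheses on the cost are those of [4].

**Assumption 1.** *The cost $c:\mathbb R^m\to[0,\infty)$ is a lower semicontinuous, nondecreasing function of $\|x\|$, with $c(0)=0$ and $c(x)\to\infty$ as $\|x\|\to\infty$.*

**Theorem 1** ([4, Thms. 2 and 3])**.** *Under Assumption 1,*

$$\mathrm{KL}^\star=\mathrm{KL}^\star_{\rm add}, \tag{3}$$

*and this value is attained by a spherically symmetric noise law $P^\star$. If the value is finite, then every optimal noise law is absolutely continuous, and $P^\star$ has a PDF of the form $\widetilde p(\|z\|)$.*

*Remark 1.* Finiteness is implicit in [4] and is used in the proof in [3]. It cannot be omitted: when the value is infinite, the point mass at $0$ is feasible and optimal. For $c(x)=\|x\|^\alpha$ and $C>0$, a narrow Gaussian shows that the value is finite.

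The first lemma makes a mechanism additive and then isotropic.

**Lemma 1.** *(a) Let $K$ be feasible. Draw $X\sim\mathcal N(0,\sigma^2I_m)$ and then $Y\sim K_X$. The law $P$ of $Y-X$ satisfies*

$$\mathbb E_P[c]\le C,\qquad J(P)\le J(K)+\frac{s^2}{2\sigma^2}. \tag{4}$$

*(b) For any law $P$ and $Z\sim P$, the law $\overline P$ of $UZ$ is spherically symmetric and satisfies $J(\overline P)\le J(P)$. Under Assumption 1, it has the same cost as $P$. If $P$ has PDF $p$, then $\overline P$ has PDF $\overline p(z)=\mathbb E[p(U^{\mathsf T}z)]$, which depends only on $\|z\|$.*

*Proof.* (a) The cost bound follows by conditioning on $X$. Fix $\|a\|\le s$. The map $(x,y)\mapsto y-x$ sends the law of $(X,Y)$ to $P$, and the law of $(X-a,Y)$ to $T_aP$. Given that the first coordinate equals $x$, the second has law $K_x$ in the former pair and $K_{x+a}$ in the latter. Data processing and the chain rule give

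$$
\begin{aligned}
D(P\|T_aP)&\le D\big(\mathcal N(0,\sigma^2I_m)\,\|\,\mathcal N(-a,\sigma^2I_m)\big)+\mathbb E\big[D(K_X\|K_{X+a})\big]\\
&\le\frac{s^2}{2\sigma^2}+J(K).
\end{aligned}
$$

(b) For a fixed orthogonal matrix $u$, the divergence between the laws of $uZ$ and $uZ+a$ is $D(P\|T_{u^{\mathsf T}a}P)$. This is at most $J(P)$ when $\|a\|\le s$. Averaging over $u$ gives $J(\overline P)\le J(P)$ by convexity. The other claims follow from $\|UZ\|=\|Z\|$, Tonelli's theorem, and invariance of the Haar measure. ∎

The second lemma is the usual compactness argument.

**Lemma 2.** *Under Assumption 1, any sequence of laws $P_n$ with bounded costs has a weak subsequential limit $P$, and*

$$\mathbb E_P[c]\le\limsup_n\mathbb E_{P_n}[c],\qquad J(P)\le\limsup_nJ(P_n).$$

*Proof.* Markov's inequality gives $P_n(\|z\|\ge R)\le\mathbb E_{P_n}[c]/c(Re_1)$ for large $R$, so the sequence is tight. Along a subsequence, $P_n\to P$ weakly, and hence $T_aP_n\to T_aP$ for every $a$. Both inequalities now follow from lower semicontinuity. ∎

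*Proof of Theorem 1.* The noiseless mechanism is feasible, so we can choose feasible $K^{(n)}$ with $J(K^{(n)})\to\mathrm{KL}^\star$. Apply both parts of Lemma 1, with $\sigma=n$. This yields spherically symmetric laws $P_n$ of cost at most $C$ with

$$J(P_n)\le J(K^{(n)})+\frac{s^2}{2n^2}.$$

Since $\mathrm{KL}^\star\le\mathrm{KL}^\star_{\rm add}\le J(P_n)$, we obtain (3). Lemma 2 provides a feasible limit $P^\star$ with $J(P^\star)\le\mathrm{KL}^\star$, and spherical symmetry passes to weak limits.

Now let $P$ be any law with $J(P)<\infty$, and let $\lambda(B)=0$. By Tonelli's theorem,

$$\int (T_aP)(B)\,da=\int\lambda(B-z)\,dP(z)=0.$$

Thus $(T_aP)(B)=0$ for some $\|a\|\le s$. Finiteness of $D(P\|T_aP)$ forces $P(B)=0$, so $P\ll\lambda$. Finally, $P^\star=\overline{P^\star}$, so Lemma 1(b) gives it a PDF that depends only on $\|z\|$. ∎

*Remark 2.* Lemma 1(a) alone proves (3). That equality therefore holds for every measurable cost $c\ge0$, with no part of Assumption 1.

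## IV. Smoothing Monotone Mechanisms

From now on $s=1$, which can be arranged by rescaling the cost. As in [4, Thm. 5], we add a growth condition and restrict the class of noise laws.

**Assumption 2.** *The cost satisfies Assumption 1, is continuous, and obeys $c(x)\sim\beta\|x\|^\alpha$ as $\|x\|\to\infty$, for some $\alpha,\beta>0$.*

**Definition 1.** A law is *monotone* if it has a PDF $p$ with $p(tz)\ge p(z)$ for all $z$ and all $t\in[0,1)$. We write $\mathrm{KL}^\star_{\rm monotone}(C)$ for the infimum of $J(P)$ over monotone $P$ with $\mathbb E_P[c]\le C$.

Let $W$ be an independent random vector with PDF proportional to $e^{-\|w\|}$, the Euclidean case of the noise in [13]. Under Assumption 2, $1+c(x)$ lies between two positive multiples of $1+\|x\|^\alpha$. Hence, for some constant $M$,

$$\mathbb E[c(W)]<\infty,\qquad c(x+y)\le M\big(1+c(x)+c(y)\big). \tag{5}$$

Adding a small multiple of $W$ regularizes a mechanism without harming its privacy.

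**Lemma 3.** *Under Assumption 2, let $Z\sim P$ be monotone with finite cost. For $L\ge1$, the vector $UZ+W/L$ has a positive PDF $g_L$ such that:*

1. *$J(g_L)\le J(P)$, and $\mathbb E_{g_L}[c]\to\mathbb E_P[c]$ as $L\to\infty$;*
2. *$\log g_L$ is $L$-Lipschitz;*
3. *$g_L(x)$ is a nonincreasing function of $\|x\|$.*

*Proof.* The bound on $J$ follows from Lemma 1(b) and data processing. The costs converge by continuity of $c$ and dominated convergence, since (5) gives the integrable majorant $M(1+c(Z)+c(W))$.

Up to a constant factor,

$$g_L(x)=\int\overline p(z)\,e^{-L\|x-z\|}\,dz.$$

This is positive and finite. The triangle inequality gives $g_L(x)\le e^{L\|x-y\|}g_L(y)$, which is the second claim.

The third claim is classical (cf. [14]), and we recall why it holds. Averaging over rotations preserves monotonicity, so both $\overline p$ and $e^{-L\|\cdot\|}$ are nonincreasing functions of the norm. By the identity $f=\int_0^\infty\mathbf 1\{f>t\}\,dt$, each is an integral of indicators of centered balls. The convolution of two such indicators is $x\mapsto\lambda(B\cap(B'+\|x\|e_1))$. On each line parallel to $e_1$, the balls $B$ and $B'$ cut out concentric intervals, whose overlap cannot grow as one slides away from the other. Thus this volume is nonincreasing in $\|x\|$. ∎

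## V. Optimality of the Finite-Dimensional Family

We now recall the mechanisms constructed in [4].

**Definition 2.** For positive integers $n,N$ and $r\in(0,1)$, let $\mathscr F_{n,N,r}$ consist of the laws whose PDF takes a constant value $p_i$ on each shell $\{i/n\le\|x\|<(i+1)/n\}$, $i\ge0$, where

$$p_0\ge\cdots\ge p_N\ge0,\qquad p_i=p_Nr^{\,i-N}\quad(i\ge N).$$

Let $\mathrm{KL}^\star_{\rm shell}(C)$ be the infimum of $J(Q)$ over all $(n,N,r)$ and all $Q\in\mathscr F_{n,N,r}$ with $\mathbb E_Q[c]\le C$.

**Theorem 2** ([4, Thm. 5])**.** *Under Assumption 2, for every $C\ge0$,*

$$\lim_{\theta\to0^+}\mathrm{KL}^\star_{\rm shell}(C+\theta)=\mathrm{KL}^\star_{\rm monotone}(C). \tag{6}$$

By Lemma 3, we only need to quantize densities whose logarithm is Lipschitz. We round such a density down and give it the steepest tail that its Lipschitz constant allows.

**Lemma 4.** *Let $g(x)=\widetilde g(\|x\|)$ be a positive PDF, with $\widetilde g$ nonincreasing and $\log g$ $L$-Lipschitz. There are laws $Q_n\in\mathscr F_{n,\,n^2,\,e^{-L/n}}$ such that*

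$$\limsup_n\mathbb E_{Q_n}[c]\le\mathbb E_g[c],\qquad\limsup_nJ(Q_n)\le J(g).$$

*Proof.* Let $\rho_n(x):=(\lfloor n\|x\|\rfloor+1)/n$ be the outer radius of the shell containing $x$. Define

$$h_n(\rho):=\begin{cases}\widetilde g(\rho),&\rho\le n,\\ \widetilde g(n)\,e^{-L(\rho-n)},&\rho>n,\end{cases}\qquad f_n(x):=h_n(\rho_n(x)).$$

Then $h_n$ is nonincreasing, $\log h_n$ is $L$-Lipschitz, and $h_n\le\widetilde g$. Since $\|x\|<\rho_n(x)\le\|x\|+1/n$, we have

$$0<f_n\le g\ \text{ everywhere},\qquad f_n\ge e^{-L/n}g\ \text{ on }\{\|x\|\le n-1\}. \tag{7}$$

Hence $\mu_n:=\int f_n\to1$. The law $Q_n$ with PDF $f_n/\mu_n$ belongs to the stated family. Its cost is at most $\mathbb E_g[c]/\mu_n$, which proves the first claim.

Fix $\|a\|\le1$, and write

$$\ell(x):=\log\frac{g(x)}{g(x-a)},\qquad\ell_n(x):=\log\frac{f_n(x)}{f_n(x-a)}.$$

A shift by $a$ changes the shell index by at most $n$, so $|\rho_n(x)-\rho_n(x-a)|\le1$. Thus $|\ell|\le L$ and $|\ell_n|\le L$ everywhere. By (7), we also have $\ell_n-\ell\le L/n$ on $\{\|x\|\le n-2\}$. Therefore

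$$
\begin{aligned}
\mu_nD(Q_n\|T_aQ_n)-D(g\|T_ag)&=\int f_n\,(\ell_n-\ell)+\int(f_n-g)\,\ell\\
&\le\frac Ln+2L\int_{\|x\|>n-2}g+L(1-\mu_n).
\end{aligned}
$$

The last expression does not depend on $a$ and tends to $0$, which proves the second claim. ∎

*Proof of Theorem 2.* Abbreviate $v:=\mathrm{KL}^\star_{\rm monotone}$. For all $C\ge0$ and $\theta>0$, we claim that

$$v(C+\theta)\le\mathrm{KL}^\star_{\rm shell}(C+\theta)\le v(C). \tag{8}$$

The left inequality holds because the laws in Definition 2 are monotone. For the right one, take a monotone $P$ of cost at most $C$. Choose $L$ in Lemma 3 so that $\mathbb E_{g_L}[c]<C+\theta$, and apply Lemma 4 to $g_L$. The resulting laws eventually have cost at most $C+\theta$, and $\limsup_nJ(Q_n)\le J(P)$. This proves (8).

It remains to check that $v(C+\theta)\to v(C)$. Mixtures of monotone laws are monotone and $J$ is convex, so $v$ is convex. The law of $W/L$ is monotone, has $J\le L$, and has cost tending to $0$ as $L\to\infty$. Thus $v$ is finite on $(0,\infty)$, and hence continuous there. This settles the case $C>0$.

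For $C=0$, it suffices to show that $v(\theta)\to\infty$ as $\theta\to0^+$, since $v$ is nonincreasing. Otherwise, Lemma 2 would give a law $P$ with zero cost and $J(P)<\infty$. Zero cost forces bounded support, so the first coordinate has a finite essential infimum $t$. The half-space $\{z_1<t+1\}$ then has positive mass under $P$ and none under $T_{e_1}P$, contradicting $J(P)<\infty$. ∎

*Remark 3.* For $C>0$, the slack $\theta$ in (6) is unnecessary. Indeed, (8) gives $v(C)\le\mathrm{KL}^\star_{\rm shell}(C)\le v(C-\theta)$ for $0<\theta<C$. Continuity of $v$ then yields $\mathrm{KL}^\star_{\rm shell}(C)=\mathrm{KL}^\star_{\rm monotone}(C)$.
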